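# Tight Work Bounds for Concurrent Path Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path compression has two standard implementations: one records the find path, and the other walks it twice. They are sequentially equivalent. We show that in asynchronous shared memory they differ exponentially in their dependence on the number of processes. Consider $m$ set operations on $n$ elements by $p$ processes, where $2\le p\le n\le m$, using Jayanti and Tarjan's linking by rank via double compare and swap. The worst-case total work of two-pass compression is

$$\Theta\Big(m\,\alpha\big(n,\tfrac{m}{np}\big)+\min\{p,\log n\}\cdot\min\{m,\,np\log p\}\Big),$$

where $\alpha$ is an inverse Ackermann function. Thus, if $m\le np\log p$, logarithmically many processes can cancel the entire asymptotic benefit of compression. Recording the path reduces the work to $\Theta\big(m(\alpha(n,\frac m{np})+\log(\frac{np}m+1))\big)$, which is Jayanti and Tarjan's bound for two-try splitting. Recording one well-chosen edge is enough: we obtain the same bound with constant private memory and at most one compare and swap per find.

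## 1 Introduction

An amortized analysis usually assumes that an operation that meets an expensive part of a data structure also repairs it. In an asynchronous system, the repair may fall to a process that is then delayed while the others go on paying. We determine the cost of this effect for path compression.

The *disjoint set union* problem is to maintain a partition of $n$ elements, initially into singletons, under two operations:

*find*$(x)$: report the representative of the set that holds $x$.

*unite*$(x,y)$: merge the sets that hold $x$ and $y$, unless they already coincide.

The standard solution stores each set as a tree and shortens the paths that finds traverse, by *compression*, *splitting*, or *halving*. With linking by rank, each of these rules does $m\ge n$ sequential operations in $O(m\,\alpha(n,m/n))$ time [11, 12].

Anderson and Woll [2] began the study of wait-free set union, using halving. Jayanti and Tarjan [7], building on [6, 8], obtained work bounds that grow only logarithmically with the number $p$ of processes. Let $d=m/(np)$. Their best compaction rule, *two-try splitting*, does two compare and swap (CAS) instructions at each node it visits and has total work

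$$\Theta\big(m\,(\alpha(n,d)+\log(1+1/d))\big).\tag{1}$$

In the revised version of [6] they conjectured that suitable concurrent forms of compression satisfy their bounds for splitting.

Concurrent compression has since been studied experimentally. Alistarh, Fedorov, and Koval [1] implemented the recursive form, which records the find path. Dhulipala, Hong, and Shun [3] included compression in ConnectIt and found it the better choice in some cases. The best upper bound we know of in this literature is $O(m\log n)$ [7, Theorem 5], which also holds with no compaction at all. The best lower bound is (1).

Our main result is that (1) fails badly for the usual iterative form of compression, which finds the root in one pass and changes parents in a second. With linking by rank, its worst-case work is

$$\Theta\big(m\,\alpha(n,d)+\min\{p,\log n\}\cdot\min\{m,\,np\log p\}\big).\tag{2}$$

Suppose $m\le np\log p$. If $p\le\log n$, the work is $\Omega(mp)$, so there is essentially no speedup over a single process. If $p\ge\log n$, the work is $\Theta(m\log n)$, as if paths were never compacted. For $m\le np$ these lower bounds hold for every linking rule, provided the adversary can apply unites to current roots. They then arise in executions in which no CAS fails, so retrying does not help.

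We also show that compression of a recorded path satisfies (1). This holds in the worst case for linking by rank. The upper bound holds in expectation for linking by random index under the scheduler restriction of [7], which confirms the conjecture in that setting. With linking by rank we can improve on two-try splitting itself: a find that changes one suitably chosen parent also satisfies (1). The worst-case number of CAS instructions per find thus drops from $\Theta(\log n)$ to one.

Six sections follow. Section 2 gives the model, and Section 3 the sequential background. Section 4 presents the concurrent algorithms. Section 5 proves the upper bounds. Section 6, which can be read independently of Section 5, proves the lower bounds. Section 7 lists open problems.

## 2 Concurrency Model

We use the model of [7]. There are $p$ processes, each with private memory and each doing one set operation at a time. They communicate through shared memory. The atomic instruction $\mathrm{CAS}(a,y,z)$ stores $z$ in location $a$ if $a$ contains $y$, and otherwise has no effect. Double compare and swap (DCAS) tests two locations and updates both if both tests succeed.

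An adversary chooses the operations and the order of the steps. It may suspend a process for any finite time. The *work* of an execution is the number of steps taken by all processes to complete all $m$ operations. We assume $2\le p\le n\le m$, set $d=m/(np)$, and write $\lg$ for $\log_2$. We repeatedly use the fact that at most $p$ finds are in progress at any moment.

## 3 Data Structure and Sequential Algorithms

Each set is a rooted tree whose root is its representative. A node $x$ has a parent $x.p$, which equals $x$ if $x$ is a root. A *naïve find* follows parents until it reads a node that is its own parent, and returns that node. Compression then makes this root the parent of every node on the path. A unite finds two roots and *links* one to the other, making the first a child of the second.

Define $A_0(j)=j+1$, and for $k,j>0$ define $A_k(0)=A_{k-1}(1)$ and $A_k(j)=A_{k-1}(A_k(j-1))$. This function is strictly increasing in both arguments, with $A_1(j)=j+2$ and $A_3(j)=2^{j+3}-3$. Let $\alpha(n,s)=\min\{k>0: A_k(\lfloor s\rfloor)>n\}$. We abbreviate

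$$\alpha=\alpha(n,d),\qquad \alpha_0=\alpha(n,1),\qquad D=\lceil\sqrt d\,\rceil .$$

**Lemma 1.** *We have $\alpha(n,D)\le\alpha+3$ and $\alpha_0\le\alpha+3+D$. If $D>1$, then $npD^2\le4m$.*

*Proof.* The definition gives $A_{k+1}(j)\ge A_k(j+1)$, so $\alpha_0\le\alpha(n,D)+D$. For $k=\alpha+1\ge2$,

$$A_{k+2}(D)\ge A_{k+1}(D+1)=A_k(A_{k+1}(D))\ge A_k(D^2)>n.$$

If $D>1$, then $d>1$ and $D\le2\sqrt d$. ∎

## 4 Concurrent Linking and Compression

### 4.1 Linking

We take the implementation of unite from [2, 7]:

```
unite(x, y):
    u = find(x); v = find(y)
    while u ≠ v do { link(u, v); u = find(u); v = find(v) }
```

In *linking by rank* [7, Section 5.1], every node has a rank, initially zero, and *link* reads the ranks of its two arguments. If they differ, it does a CAS that links the node of smaller rank to the other, provided the former is still a root of the rank that was read. This CAS succeeds even if the new parent is no longer a root. If the ranks are equal, a DCAS verifies that both nodes are still roots of that rank, links one to the other, and increments the rank of the new parent.

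In *linking by index*, the nodes have a fixed total order, and a CAS links the smaller argument to the larger if the smaller is still a root. From now on, "link" means a successful link. A unite does at most one.

The *link forest* at a given time consists of the links done so far, ignoring compaction. The *union forest* is the final link forest. We write $x\prec y$ if $y$ is a proper ancestor of $x$ in the union forest. Let $x.h$ be the height of $x$ in the union forest, and let $N_k$ be the number of nodes of height at least $k$.

Each find procedure below visits nodes on one path of the link forest, and replaces a parent only by a proper ancestor of that parent in the link forest. It is therefore *valid* in the sense of [7], and the resulting algorithms are linearizable and wait-free [7, Theorems 1 and 2]. At all times the parent pointers define trees with the same node sets and roots as the link forest.

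With linking by rank, ranks strictly increase from child to parent, at most $n/2^k$ nodes reach rank $k$, and every operation takes $O(\log n)$ steps [7, Lemma 2 and Theorem 2]. A node of rank $k>0$ has a child of rank $k-1$ in the link forest. Hence $x.h$ is the final rank of $x$, and $N_k\le n/2^k$.

We say that linking is *balanced* if $N_k=O(n\gamma^k)$ for some constant $\gamma<1$. Linking by a uniformly random index is balanced in expectation under the scheduler restriction of [7, Section 5.3], which makes the order of the links independent of the node order [7, Lemma 4, parts (iii) and (vi)].

### 4.2 Two-Pass and Recorded Compression

*Two-pass compression* is the iterative sequential algorithm with its assignment replaced by a CAS:

```
find(x):
    r = naive-find(x)                                       // first pass
    u = x; v = u.p
    while v ≺ r do { CAS(u.p, v, r); u = v; v = u.p }       // second pass
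    return r
```

Both $v$ and $r$ are ancestors of $x$. Thus $v\prec r$ holds exactly when $v\ne r$ and $v$ has the smaller rank (or index).

An *edge* is a pair $(x,y)$ of distinct nodes such that $x.p=y$ at some time. Its *tail* is $x$ and its *head* is $y$. The edge is *destroyed* when $x.p$ next changes, and it never returns. The *trace* of a pass is the sequence of edges it reads whose heads are $\prec r$, where $r$ is the node that the find returns. A pass takes $O(1)$ steps plus $O(1)$ per edge of its trace.

*Recorded compression* does a naïve find, saves the trace, and then does $\mathrm{CAS}(y.p,z,r)$ for each saved edge $(y,z)$, in any order. The recursive find of [1] is an instance.

### 4.3 Selective Compression

Let $|x|=x.h+1$. Following the analyses in [9] and [7], define the *level* $a$ and *index* $b$ of an edge $(x,y)$ by

$$a=\min\{k: A_k(|x|)>|y|\},\qquad b=\max\{i: A_a(i)\le|y|\}.$$

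Since $|x|<|y|\le n$, we have $1\le a\le\alpha(n,|x|)\le\alpha_0$. Since $A_a(0)=A_{a-1}(1)\le|y|<A_a(|x|)$, we have $0\le b\le x.h$.

An *ascent* of a trace is an edge whose successor in the trace has the same or a higher level. The *key edge* of a nonempty trace is its last ascent, or its first edge if it has no ascent. *Selective compression* does a CAS on the key edge only:

```
find(x):
    u = x; v = u.p
    if v = u then return u
    key = null; last = null; w = v.p
    while w ≠ v do {
        if last = null then key = (u, v)
        else if level(last) ≤ level((u, v)) then key = last
        last = (u, v); u = v; v = w; w = v.p }
    if key is an edge (y, z) then CAS(y.p, z, v)
    return v
```

We use this rule only with linking by rank. Levels are evaluated only for edges whose ends are known to be non-roots, and the rank of a non-root is its height. A level can therefore be looked up in a shared read-only table of $O(\log^2n)$ entries. The find needs $O(1)$ private words and no knowledge of $m$ or $p$.

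## 5 Upper Bounds

Throughout this section, linking is by rank or by index and is balanced. Finds include those called by unites.

### 5.1 Finds, Traces, and Labels

Let $\ell=\lceil\log_{1/\gamma}(1+1/d)\rceil$, so that $p\sum_{k\ge\ell}N_k=O(m)$. A find is *major* if it returns a node of height at least $\ell$ other than its argument. Our first lemma uses the charging argument of [7, Theorem 2 and Lemma 18].

**Lemma 2.** *There are $O(m)$ major finds. The work done outside them is $O(m\ell)$.*

*Proof.* The finds of an operation form one or two chains, in which each find starts at the node returned by its predecessor. A major find other than the first in its chain starts at a node of height at least $\ell$ that was linked during the operation. Hence there are at most $2m+2pN_\ell$ major finds.

A find from $x$ that returns $r$ takes $O(1+r.h-x.h)$ steps. The non-major finds therefore cost $O(\ell)$ per chain plus $O(1)$ each.

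It remains to count iterations of the loop in unite. After a call of *link*, one of its arguments is a non-root or has increased in rank during the call. Charge the iteration to the corresponding link or rank increase. A process charges each event at most once. Links of nodes of height at least $\ell$, and increases to ranks at least $\ell$, receive $O(p\sum_{k\ge\ell}N_k)=O(m)$ charges. Heights and ranks never decrease along a chain, so each unite charges $O(\ell)$ other events. ∎

If a trace has an ascent, its *peak* is the height of the tail of its last ascent.

**Lemma 3.** *For every integer $K\ge0$, a trace with peak $k$ has at most $\max\{0,k-K+1\}+\alpha(n,K+1)$ edges whose tails have height at least $K$. For a trace with no ascent, the bound is $\alpha(n,K+1)$.*

*Proof.* Tail heights strictly increase along a trace, so the first term bounds the number of such edges up to and including the last ascent. The remaining ones have strictly decreasing levels between $1$ and $\alpha(n,K+1)$. ∎

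The *label* of an edge is the pair consisting of its level and its index. The labels of the successive edges out of $x$ are lexicographically non-decreasing. An edge is *$j$-critical* if it is among the last $j$ edges that have its tail and its label. The number of $j$-critical edges with tails of height $k$ is at most

$$j\,\alpha_0(k+1)N_k.\tag{3}$$

**Lemma 4.** *Suppose that at some time $x.p=y\ne x$ and $R$ is the root of the tree containing $x$. Suppose $(y,z)$ is an edge with $z\preceq R$ whose level is at least that of $(x,y)$. Then $(x,y)$ is $2$-critical under recorded or selective compression, and $(p+1)$-critical under two-pass compression.*

*Proof.* Let $t$ be the given time and $(a,b)$ the label of $(x,y)$. Then

$$A_a(b+1)=A_{a-1}(A_a(b))\le A_{a-1}(|y|)\le|z|\le|R|.$$

Thus any edge $(x,r)$ with $r\succeq R$ has a larger label. If a find sees its root $r$ after time $t$ and then changes $x.p$, it creates such an edge, because all ancestors of $x$ below $R$ were linked before $t$.

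Under recorded or selective compression, the find that makes the second change of $x.p$ after $t$ has read the result of the first change, and it sees its root later still. Under two-pass compression, each find changes $x.p$ at most once, so one of the first $p+1$ changes after $t$ is made by a find that starts after $t$. If there are fewer changes than these, the conclusion is immediate. ∎

### 5.2 Recorded and Selective Compression

**Lemma 5.** *Under recorded or selective compression, the number $F_k$ of finds whose trace has peak $k$ is at most $3p\,\alpha_0(k+1)N_k$.*

*Proof.* At most $pN_k$ finds overlap the link of a node of height greater than $k$. Consider any other find with peak $k$. The node it returns is already the root of the tree when it reads its key edge, so that edge is $2$-critical by Lemma 4. The key edge is present when read and absent after the find's CAS on it, whether or not the CAS succeeds. It is thus destroyed during the find, so it is the key edge of at most $p$ finds. Now apply (3). ∎

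**Theorem 1.** *With linking by rank, recorded compression and selective compression do $O(m(\alpha(n,d)+\log(1+1/d)))$ work in every execution. Recorded compression satisfies this bound in expectation if linking is by index and is balanced in expectation.*

*Proof.* By Lemma 2 it suffices to bound the total length of the traces of the $O(m)$ major finds. By Lemma 3 each has length at most $\alpha_0$, plus $k+1$ if it has peak $k$.

We first sum the terms $k+1$. Let $K=\lceil2\log_{1/\gamma}(1+\alpha_0/d)\rceil$. By Lemma 5, peaks of at least $K$ contribute

$$\sum_{k\ge K}(k+1)F_k=O(p\,\alpha_0\,n\gamma^{K/2})=O(npd)=O(m).$$

Smaller peaks contribute $O(mK)$. Lemma 1 and the inequality $D\le d+2$ give $1+\alpha_0/d\le(\alpha+5)(1+1/d)$, so $K=O(\alpha+\log(1+1/d))$.

If $\alpha_0\le2(\alpha+3)$, we are done. Otherwise Lemma 1 gives $\alpha_0<2D$ and $npD^2\le4m$. We then divide the major finds with nonempty traces into three kinds.

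1. The trace has an ascent. There are $\sum_kF_k=O(npD)$ such finds.
2. The trace has no ascent, and the head of its first edge has height less than $D$. There are at most $nD$ such edges, each the key edge of at most $p$ finds. Hence there are at most $npD$ such finds.
3. The trace has no ascent, and the head of its first edge has height at least $D$. Its length is at most $\alpha+4$ by Lemmas 1 and 3.

The terms $\alpha_0$ for the first two kinds sum to $O(npD^2)=O(m)$. The third kind contributes $O(m\alpha)$.

All these estimates are linear in the numbers $N_k$, which gives the statement about expectations. ∎

### 5.3 Two-Pass Compression

In this subsection linking is by rank. The proof of Lemma 5 no longer applies, because a find can finish without destroying the edges of its first pass. We show instead that, on average, a critical edge with tail of height $k$ is read a number of times polynomial in $p$, $k$, and

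$$C=\binom{k+p}{p}.$$

This is much less than $2^k$ once $k$ is a large multiple of $p$. Fix $k\ge1$ with $N_k\ge1$.

**Lemma 6.** *Suppose a multiset always consists of at most $p$ numbers from $\{0,\dots,k-1\}$, and each update inserts one number and deletes only smaller ones. Then there are fewer than $C$ updates. The same holds if each update deletes one number and inserts only smaller ones.*

*Proof.* There are $C$ such multisets. The vector of multiplicities, listed from the largest number down, is strictly monotone in lexicographic order. ∎

A node is *buried* if, in the current link forest, it is a descendant of a non-root of height at least $k$. Here a node counts as its own descendant. Every buried node is a non-root. A link of $c$ to $v$ is *burying* if $c.h\ge k$ or $v$ is buried. No other link changes the set of buried nodes or the root of a buried node.

**Lemma 7.** *There are at most $CN_k$ burying links.*

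*Proof.* Call a link of $c$ *primary* if $c.h\ge k$. There are at most $N_k$ primary links, and no node is buried before the first. It suffices to show that fewer than $C$ other burying links follow a primary link before the next primary link, or before the end of the execution.

Call a future link of $c$ to $v$ *pending* if $c.h<k$ and $v$ is already buried. The unite that will do this link has seen $v$ as a root, so it is in progress. Thus at most $p$ links are pending. Consider the multiset of their heights $c.h$. A non-primary burying link of $c$ deletes $c.h$. It buries only descendants of $c$, so every link that it makes pending is a link of a node lower than $c$. Lemma 6 applies. ∎

We divide the execution into *intervals* at two kinds of *breaks*:

- a burying link;
- a change to the parent of a node of height at most $k$, made by a find that has overlapped a burying link.

Each burying link overlaps at most $p$ finds, and each find makes at most $k+1$ such changes. Hence the number of intervals is $J=O(pk\,CN_k)$.

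Let $x$ have height $k$ and be a non-root during an interval. Its root $R$ and its set of descendants in the link forest are fixed during the interval. Moreover:

(∗) Within the interval, every change to the parent of a descendant of $x$ is made by a find with $r=R$.

To see this, note that such a find has overlapped no burying link, since its change is not a break. Its argument is buried now, so it was buried, with the same root, when the find began.

A find *crosses* an edge in an interval if the find lies entirely within the interval and the edge is in the trace of its first pass.

**Lemma 8.** *In one interval, an edge with tail of height $k$ is crossed by at most $pC$ finds. At most $p$ such edges are crossed in the interval and survive to its end.*

*Proof.* Let $(x,y)$ be such a crossed edge and let $R$ be the root of its tree, so that $y\prec R$. By (∗), the edge is present when the interval begins. Let $T$ be the tree, rooted at $x$, of the nodes whose parent paths contain $x$ at that time. By (∗), the parent of a node of $T$ changes at most once in the interval, and it changes to $R$. We then call the node *cut*. The *frontier* is the set of cut nodes that have no cut proper ancestor in $T$.

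Suppose $c\ne x$ is on the frontier, and let $v$ be its parent in $T$. The find that cut $c$ moves next to $v$. As long as $v$ is uncut, $v.p\preceq y\prec R$, so this find cannot finish without doing a CAS on $v$. After that CAS, $v$ is cut. Hence the find is still in progress, and cutting $c$ was its most recent CAS. Distinct frontier nodes therefore belong to distinct processes, and the frontier has at most $p$ nodes.

Each change of the frontier adds one node and removes only descendants of that node. Apply Lemma 6 to the heights of the frontier nodes. The frontier changes fewer than $C$ times before $x$ is cut, and hence at most $C$ times in all.

Now consider a find that crosses $(x,y)$. By (∗), its argument $s$ lies in $T$, and no node on the path from $s$ to $x$ is cut when the find begins. When the find ends, $s$ is cut, because the second pass either reads $s.p=R$ or does a CAS on $s$. The frontier thus changes during the find. This gives the bound $pC$.

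If $(x,y)$ survives, then at the end of the interval the frontier contains a node other than $x$. Some process is then executing a find whose argument is a descendant of $x$. Distinct nodes of height $k$ have disjoint sets of descendants, so at most $p$ crossed edges survive. ∎

**Lemma 9.** *The number $G_k$ of passes whose trace has peak $k$ is at most $2^{O(p)}\alpha_0\,n\,(2/3)^k$.*

*Proof.* Let $E$ be the number of $(p+1)$-critical edges with tails of height $k$. By (3), $E=O(pk\,\alpha_0N_k)$.

The last ascent of a second pass is $(p+1)$-critical by Lemma 4, and it is destroyed during that pass. Hence at most $pE$ second passes have peak $k$.

At most $pJ$ finds overlap a break. If any other find has a first pass with peak $k$, it crosses its last ascent, which is $(p+1)$-critical by Lemma 4. An edge is destroyed only once, so by Lemma 8 there are at most $E+pJ$ pairs consisting of an interval and such an edge crossed in it. Each pair accounts for at most $pC$ finds. Therefore

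$$G_k\le pE+pJ+pC(E+pJ)=O(p^3k\,C^2\alpha_0N_k).$$

The binomial theorem gives $C(1/8)^p(7/8)^k\le1$, so $C^2N_k\le64^p\,n\,(32/49)^k$. Since $32/49<2/3$, the lemma follows. ∎

We turn to the low parts of the traces. Let $M=\min\{m,\,np\lg p\}$.

**Lemma 10.** *For every integer $K\ge1$, the traces of major finds contain $O(KM)$ occurrences of edges whose heads have height less than $K$.*

*Proof.* Each trace contains at most $K$ such edges, which gives the bound $O(Km)$. We prove the bound $O(Knp\log p)$.

Call a parent change by a find *stale* if the new parent $z$ is a non-root at the time of the change. There are $O(n\log p)$ stale changes with $z.h<2\lg p$, since the height of a node's parent strictly increases with each change. A stale change to any given $z$ is made by one of the at most $p$ finds in progress when $z$ was linked, and each of these makes at most $z.h$ changes. The number of remaining stale changes is thus at most $\sum_{j\ge2\lg p}pj\,n/2^j=O(n)$. Hence $O(np\log p)$ finds overlap a stale change, and they contribute $O(Knp\log p)$ occurrences.

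Consider any other major find. Let $x$ be its argument, $y$ the first value it reads from $x.p$, and $r$ its result. When it ends, $x.p\succeq r$. Otherwise its CAS on $x$ failed because, after its first pass, $x.p$ was changed to a node below $r$, and that change would be stale.

Every head $z$ in either trace satisfies $y\preceq z\prec r$. Each trace therefore contributes at most $\min\{r.h,K\}-\min\{y.h,K\}$ occurrences. This is at most the increase in $\min\{x.p.h,K\}$ during the find. These quantities increase by at most $nK$ over all nodes and all time, and each increase overlaps at most $p$ finds. The contribution is $O(Knp)$. ∎

**Theorem 2.** *With linking by rank, two-pass compression does $O(m\,\alpha(n,d)+\min\{p,\log n\}\cdot\min\{m,np\log p\})$ work in every execution.*

*Proof.* Let $q=\min\{p,\lg n\}$. The term $O(m\ell)$ of Lemma 2 is within the bound. It is $O(m)$ if $d\ge1$. If $d<1$, then $M=m$ and $1/d\le p\le n$, so it is $O(qM)$.

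Let $K=\min\{\lfloor\lg n\rfloor+1,\ c(p+\alpha+D)\}$ for a large integer constant $c$. If $K$ is the first of these values, no node has height $K$ or more. Otherwise Lemmas 1 and 9 give $\sum_{k\ge K}(k+1)G_k=O(n)$ and $\alpha(n,K+1)\le\alpha+3$. In both cases, by Lemma 3, the traces of major finds contain $O(m\alpha)$ occurrences of edges with tails of height at least $K$.

Each trace has at most one edge whose tail has height less than $K$ and whose head does not. By Lemma 10 there are $O(KM)$ remaining occurrences.

If $p\ge\lg n$, then $KM=O(qM)$. Otherwise $q=p$ and $KM=O(qM+m\alpha+DM)$. If $D\le p$, then $DM\le qM$. If $D>p$, then $DM\le npD^2\le4m$ by Lemma 1. ∎

## 6 Lower Bounds

We first check that the lower bound (1) applies to all three forms of compression. We then give two constructions for two-pass compression. The first makes a large frontier out of suspended finds and reuses their processes. The second adds stale changes and delayed links, which extend the bound to denser instances.

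All the constructions use binomial trees, as in [4, 7]. The tree $B_0$ is a single node, and $B_{h+1}$ results from linking the root of one $B_h$ to the root of another. The tree $B_h$ has $2^h$ nodes and average depth $h/2$. A node of height $j$ has one child of each height less than $j$. Unites applied one at a time to roots of equal-sized trees build $B_h$ without compaction, whichever way each link goes. If a construction uses fewer than $m$ operations, we append arbitrary finds.

### 6.1 Shadowing

The next lemma repeats the *shadowing* argument of [7, Section 8.1]. It uses the theorem of Fredman and Saks [5], as stated in [7, Lemma 21]: for every sequential set union algorithm and every $m'\ge n$, some sequence of $m'$ operations takes $\Omega(m'\alpha(n,m'/n))$ steps.

**Lemma 11.** *With linking by rank, each of the three forms of compression has an execution with $\Omega(m(\alpha(n,d)+\log(1+1/d)))$ work.*

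*Proof.* The algorithms are deterministic and ignore the outcomes of CAS and DCAS instructions. Processes that run the same operations in lockstep therefore each take the steps of a process running alone. Let $w=\min\{p,\lfloor m/n\rfloor\}$ processes run a Fredman–Saks sequence of length $m'=\lfloor m/w\rfloor$ in this way. If $d\ge1$, then $m'/n\le d$. If $d<1$, then $\lfloor m'/n\rfloor=1$ and $\alpha(n,1)\ge\alpha-1$. In both cases the work is $\Omega(m\alpha)$.

The logarithmic term matters only if $d\le1/16$, in which case $p\ge16$. Build $\lceil m/p\rceil$ copies of $B_h$, where $h=\lfloor\lg(1/(4d))\rfloor$. They use at most $n/2$ nodes. In each copy, let $\lfloor p/4\rfloor$ processes do a find from the deepest node in lockstep. This uses at most $m$ operations and $\Omega(mh)$ work. ∎

### 6.2 Work Linear in the Number of Processes

Let $v$ be a node of depth at least two in a tree with root $R$. To *seal* $v$, we run a find from $v$ until it has changed $v.p$ to $R$, and then suspend it. We call this find the *sealer* of $v$. Every second pass that later reaches $v$ stops there, and the old path above $v$ stays intact.

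**Theorem 3.** *Consider two-pass compression with any linking rule that, when run alone, makes one root the child of the other. An adversary that can apply unites to current roots can force*

$$\Omega\big(\min\{p,\log n\}\cdot\min\{m,np\}\big)$$

*work. The unites run one at a time before the other operations, and no CAS in a find fails. The bound therefore also holds if that CAS is replaced by a plain write or is retried on failure.*

*Proof.* Let $h=\lfloor\min\{p/2,\lg n-1\}\rfloor$ and $w=\min\{\lfloor m/n\rfloor,\lceil p/2\rceil\}$. If $h<2$, the bound is trivial. Otherwise build copies of $B_h$ that together contain between $n/4$ and $n/2$ nodes, and treat the copies one after another.

In a copy with root $R$, take the non-root nodes in postorder, visiting the children of each node in decreasing order of height. This is the order that minimizes the number of registers in expression evaluation [10]. Here the registers are suspended processes. At a node $v$ of depth at least two, do the following.

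1. Let $w$ idle processes start finds from $v$ and complete their first passes.
2. Let one of them seal $v$.
3. Run the other $w-1$. Each reads $v.p=R$ and returns.
4. Resume the sealers of the children of $v$. Each moves to $v$, reads $v.p=R$, and returns.

At a node of depth one, do only step 4.

Only step 2 changes a parent. When $v$ is reached, $v$ and all its ancestors thus have their original parents, and each first pass in step 1 traverses the whole original path from $v$ to $R$.

We check that enough processes are idle. Let $h=h_0>h_1>\dots>h_j$ be the heights along the path from $R$ to $v$. When $v$ is reached, each suspended find is the sealer of a child of $v$, or of an earlier sibling of a node on this path. Their number is at most

$$h_j+\sum_{i=1}^{j}(h_{i-1}-h_i-1)=h-j\le p/2 .$$

Hence at least $w$ processes are idle. All processes are idle when the copy is finished.

The construction uses at most $n/2+wn/2\le m$ operations. In each copy, the depths of the nodes of depth at least two sum to $h2^{h-1}-h\ge h2^{h-2}$. The work is therefore $\Omega(hwn)$. ∎

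### 6.3 The Dense Case

**Lemma 12.** *Suppose $m\ge np$. With linking by rank, two-pass compression has an execution with $\Omega(\min\{p,\log n\}\cdot\min\{m,np\log p\})$ work.*

*Proof.* We may assume that $p$, and hence $n$, exceeds a large constant. Let

$$h=\lfloor\tfrac12\lg p\rfloor,\qquad g=\lfloor\min\{p/32,\ \tfrac18\lg n\}\rfloor .$$

*Blocks.* A block has a *skeleton*, which is a complete 4-ary tree of height $g$ with root $R$. A skeleton node at distance $i$ from the skeleton's leaves is first built as the root of its own copy of $B_{h+i}$, so it has rank $h+i$. We call the copies of $B_h$ at the leaves *gadgets*. A block has

$$\sum_{i=0}^g4^{g-i}2^{h+i}<2\cdot4^g2^h\le n$$

nodes, at least half of them in gadgets. We use as many disjoint blocks as fit, one after another. The gadgets then contain at least $n/4$ nodes in all.

*Building a gadget.* For each node $u$ of a gadget and each proper ancestor $a$ of $u$ in it, there is a time during its construction when $a$ is the root of the tree containing $u$. At that time, run the first pass of a find from $u$ and suspend it. Call this find *helper* $(u,a)$. Later, whenever $u.p\prec a$, we can set $u.p=a$ by running this helper through its first CAS and suspending it again. There are at most $h2^h$ helpers.

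*Using a gadget.* Suppose the gadget's root $s$ has been joined to $R$ by an intact path of $g$ skeleton edges. Depths, leaves, and ancestors below refer to the gadget as it was built. Use helpers to make $s$ the parent of every non-leaf of positive even depth. Seal every non-leaf of odd depth.

Now take each leaf $u$ in turn. If its parent has odd depth, use a helper to advance $u.p$ to the next ancestor. While $u.p$ has even depth $j\ge2$, let $b$ and $c$ be the ancestors of $u$ of depths $j-1$ and $j-2$, and run the following *round*.

1. Let $\lfloor p/2\rfloor$ processes complete the first pass of a find from $u$. Each traverses the $g$ edges from $s$ to $R$.
2. Let helper $(u,b)$ set $u.p=b$.
3. Let each of these processes begin its second pass by reading $u.p=b$.
4. Let helper $(u,c)$ set $u.p=c$.
5. Let these processes continue. Each fails its CAS on $u$, moves to $b$, reads $b.p=R$, and returns.

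No skeleton edge changes. A leaf whose original parent has depth $j$ yields $\lfloor j/2\rfloor$ rounds. There are $2^{h-1}$ leaves, and their parents have average depth $(h-1)/2$. A gadget thus yields $\Omega(h2^h)$ rounds.

*Assembling a block.* We cannot keep the helpers of all the gadgets suspended at once, so we link the skeleton from the top down. Build the binomial tree of $R$, and apply the following procedure to $v=R$. Whenever the procedure is entered, $v$ is a root.

- (a) Build the binomial trees of the four skeleton children of $v$, with helpers if they are gadgets. For each child $c$, run $\mathit{unite}(c,v)$ up to its linking CAS and suspend it just before that step. Call this unite the *linker* of $c$.
- (b) If $v\ne R$, let the linker of $v$ do its CAS, and suspend it again.
- (c) Take the children in turn. If the child is the root of a gadget, let its linker do its CAS, suspend the linker again, and use the gadget. Otherwise apply the procedure to the child.
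- (d) Seal $v$, unless $v.p=R$ already. Then run to completion the linkers and sealers of the skeleton children of $v$. If these children are gadget roots, also complete all finds suspended in their gadgets.

Every linking CAS succeeds. The two ranks differ, so the CAS tests only the child, which is still a root of unchanged rank.

In step (d), after $v$ is sealed, every pointer out of a descendant of $v$ in the link forest leads to another such descendant or to $R$. The resumed operations therefore change no parent outside this subtree. This includes the two finds with which each linker concludes, both of which return $R$. It follows that whenever a gadget is used, its skeleton path is complete and intact, as required.

*Resources.* For each of the at most $g$ active calls of the procedure, at most four linkers and four sealers of its children are suspended. At most four gadgets have suspended finds at any time. Hence at most $8g+4(h+1)2^h\le p/2$ processes are suspended, and enough are idle for each round.

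The unites, helpers, and sealers number at most $(h+2)n\le np/2\le m/2$. There are $\Omega(nh)$ rounds. We omit the finds of step 1 once $\lfloor m/2\rfloor$ of them have been started. This leaves $\Omega(\min\{m,nph\})$ such finds, each taking at least $g$ steps. ∎

### 6.4 The Tight Bounds

**Theorem 4.** *Let $2\le p\le n\le m$, and let linking be by rank via DCAS. The worst-case work of two-pass compression is*

$$\Theta\Big(m\,\alpha\big(n,\tfrac{m}{np}\big)+\min\{p,\log n\}\cdot\min\{m,\,np\log p\}\Big).$$

*The worst-case work of recorded compression, and of selective compression, is*

$$\Theta\Big(m\Big(\alpha\big(n,\tfrac{m}{np}\big)+\log\big(\tfrac{np}{m}+1\big)\Big)\Big).$$

*Proof.* Theorems 1 and 2 give the upper bounds. Lemma 11 gives the second lower bound and the first term of the first. The remaining term follows from Theorem 3 if $m\le np$, and from Lemma 12 otherwise. ∎

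## 7 Remarks and Open Problems

The work bound of two-try splitting survives if a find destroys just one well-chosen edge of the path it has read. Two-pass compression attempts to destroy all of them, but it can be diverted from every edge except the first. For worst-case efficiency, then, the recursive and iterative forms of compression are not interchangeable. One CAS per find cannot be reduced to none in this framework, since naïve finds from the deepest node of a binomial tree take $\Omega(\log n)$ steps each.

Three questions remain. First, our lower bounds suspend some processes for a long time, and they say nothing about typical executions. What is the work of two-pass compression if the relative speeds of the processes are bounded?

Second, selective compression uses ranks to locate its key edge. Is there a rule with one CAS per find that achieves (1) without examining ranks or indices? Choosing an edge of the trace at random is a natural candidate.

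Third, Theorem 3 applies when failed CAS instructions are retried, but Lemma 12 does not. We leave open the exact work of two-pass compression with retries.
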